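# Capacity of $\ell_\infty$-Robust Interpolation: A Staircase of Exponents

Claude

*Autonomous unpublished manuscript*

A classifier interpolates a dataset robustly if it is correct on a whole ball around each training point. Gao et al. proved that a class able to do this for any $n$ separated points in $\mathbb R^d$ has VC-dimension $\Omega(nd)$, when the balls are Euclidean and may nearly touch. We show that this bound is optimal, and that a different law governs $\ell_\infty$ perturbations. Let the radius be a fraction $\rho$ of half the separation. In high dimension, the least possible VC-dimension is $n^{1+1/\lfloor 1/\rho\rfloor}$ up to logarithmic factors. It is therefore superlinear in $n$ at every fixed radius, and its exponent drops exactly at $\rho=1/2,1/3,1/4,\dots$. For $\rho\le1/2$, shattering with the balls cannot prove any bound above $n$. Our lower bound instead moves the dataset continuously and measures how the classifiers must respond. The matching upper bound uses random walks and boosting to share coordinate tests among pairs of points.

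## 1 Introduction

Networks trained against adversarial perturbations appear to need more capacity than networks trained on clean data [18]. Gao, Cai, Li, Wang, Hsieh and Lee [14] gave an explanation that does not depend on the architecture. Fitting $n$ labeled points requires VC-dimension only $n$, while fitting any $n$ disjoint labeled Euclidean balls of a given radius requires VC-dimension $\Omega(nd)$.

Two features separate this theorem from the experiments that motivated it. The experiments mostly use $\ell_\infty$ perturbations. The proof also needs balls that almost touch, whereas distances between classes in image benchmarks are several times the attack radius [23]. Once the radius is at most a quarter of the separation, the shattering method of [14] cannot give more than the trivial bound $n$, in any norm. This leaves open whether robustness with such slack has any cost.

In this paper we determine that cost for the $\ell_\infty$ norm in high dimension. We scale the data so that pairwise distances exceed $2$, let $\rho\in(0,1]$ be the radius, and put $k=\lfloor1/\rho\rfloor$. We prove the following.

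- Every class that robustly interpolates all such datasets has VC-dimension $\Omega(n^{1+1/k})$ when $d\ge n^2$. For $\rho>1/4$, dimension $d\ge n$ suffices (Theorem 4.1 and Corollary 5.1).
- In every dimension, some class of VC-dimension $O(n^{1+1/k}\log n\log(nd))$ robustly interpolates all such datasets (Theorem 5.1). The exponents match for every $\rho$, including the endpoints of the steps.
- The same exponent gives the number of wires needed by threshold networks (Corollary 5.2).
- In the Euclidean setting of [14], the least VC-dimension is $\Theta(nd)$. Their bound cannot be raised even by a logarithmic factor (Theorem 6.1).

## 2 Related Work

**Robust Memorization.** Following [14], the size of robustly interpolating ReLU networks was studied in [17, 24, 11, 16]. The closest work is that of Kim, Moon and Yun [16], who track the ratio $\rho$. They refine the Euclidean shattering argument to obtain VC-dimension $\Omega(n\min\{d,(1-\rho^2)^{-1}\})$, which is linear in $n$ for fixed $\rho<1$. For $\ell_\infty$ and $\rho>1/2$, they strengthen [24] by showing that the first layer needs width $\min\{n-1,d\}$. Bubeck and Sellke [8] relate parameter count to the Euclidean Lipschitz constant on random data. We know of no earlier VC lower bound for robust interpolation that is superlinear in $n$. We also know of no earlier construction with subquadratic VC-dimension for fixed $\rho$ and $d\ge n$.

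**Partial Concept Classes.** Labeled balls define a partial function, and a robust interpolation class is a disambiguation in the sense of Alon, Hanneke, Holzman and Moran [1]. They showed that disambiguation can increase VC-dimension without bound. Bourneuf, Kiladjian and Thomassé [7] recently proved this for the Gap Hamming problem by Ramsey methods. Our results give a geometric family for which the increase is polynomial, and determine its exponent.

**Sparse Graphs and Metric Compression.** Tradeoffs of the form $n^{1+1/k}$ are familiar from distance oracles and spanners [21, 3], from which we borrow the idea of sampling landmarks. Matoušek [19] used graphs of high girth to prove lower bounds for metric embeddings. Our exponent is that of graphs with few short paths between any two vertices, bounded above by Faudree and Simonovits [12] and below by Conlon [9]. For this reason our main result does not need the Erdős girth conjecture. Indyk [15] obtained near-linear space for $\ell_\infty$ nearest neighbor search, with an approximation factor growing like $\log\log d$.

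**Hybrid Arguments and Boosting.** The random choice between adjacent grid values in our lower bound resembles the distribution used for the $\ell_\infty$ communication problem in [2]. In our upper bound, the passage from weak rules to a short description is the minimax form of boosting [13], used for sample compression in [20].

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The $c$-th coordinate of $x\in\mathbb R^d$ is $x(c)$. Subscripts on $O$ and $\Omega$ list the parameters on which constants may depend. The notation $\widetilde\Theta$ hides powers of $\log(nd)$. A *stump* is a function $\mathbb 1[x(c)>t]$ or $\mathbb 1[-x(c)>t]$. Paths in graphs are simple, and their length is their number of edges unless arc lengths are specified.

### 3.2 Robust Interpolation Classes

**Definition 3.1 (Robust Interpolation Class).** Fix $p\in\{2,\infty\}$ and $\rho\in(0,1]$. A *dataset* consists of points $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i-x_j\|_p>2$ for $i\ne j$, and labels $y_i\in\{\pm1\}$. Let
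$$B_i=\{x:\|x-x_i\|_p\le\rho\}.$$
A function $f:\mathbb R^d\to\{\pm1\}$ *robustly interpolates* the dataset if $f=y_i$ on $B_i$ for all $i$. A class $\mathcal F$ is an *$(n,\rho)$-robust interpolation class* if it contains such a function for every dataset. We denote by $V_p(n,d,\rho)$ the least VC-dimension of such a class.

Up to scaling, [14] treats $p=2$ and $\rho=1$. Clearly $V_p\ge n$. The quantity $V_p$ is nondecreasing in $\rho$, in $n$ (add distant points), and in $d$ (restrict to a coordinate subspace). We impose no regularity on the functions in $\mathcal F$. Except in Section 6 and Appendix D, the norm is $\ell_\infty$.

## 4 Lower Bounds for Robust Interpolation

In this section we show that superlinear capacity is necessary at every fixed radius.

**Theorem 4.1 (Capacity Lower Bound).** *For each integer $k\ge1$ there is $c_k>0$ with the following property. Let $\frac1{k+1}<\rho\le1$ and put $c=c_k\big(\rho-\frac1{k+1}\big)^2$.*

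*(i) If $d\ge\binom n2$, then $V_\infty(n,d,\rho)\ge c\,n^{1+1/k}$.*

*(ii) Suppose that some graph on at most $\min\{n,d-1\}$ vertices has average degree $\Delta$ and no cycle of length at most $2k$. Then $V_\infty(n,d,\rho)\ge c\,n\Delta$.*

**Remark.** For $\rho\le1/2$, these bounds cannot come from shattering with the balls. Suppose that every labeling of a set $P$ is forced by some dataset, meaning that each point of $P$ lies in a ball carrying its label. If $|P|>n$, then two points of $P$ share a ball in one such dataset, so they are within distance $2\rho$. A dataset giving these two points opposite labels has two centers within distance $4\rho\le2$, which is impossible. The additional capacity therefore comes from the values that classifiers take between the balls.

**Remark.** The datasets used in part (i) are translates of a single dataset. Any translation-invariant class that robustly interpolates this one dataset already satisfies the bound.

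### 4.1 Proof Sketch

We place the data on the vertices of a bipartite graph, with one label for each side, and give each edge a parameter in $[0,1]$. Moving this parameter from $0$ to $1$ brings a positive ball onto a point that was previously in a negative ball. The classifier must change its value at that point somewhere along the way. This remains true if all other parameters are perturbed slightly. We then choose a random base position and independently advance each parameter by one small step or none. A telescoping sum shows that the classifier's values correlate with all these choices at once, which forces large Rademacher complexity.

The graph determines the exponent. A coordinate may change by almost $2\rho$ along an edge without separating the balls at its ends. Over $k+1$ edges these changes can add up to the required separation. Only paths of length at most $k$ need special treatment, and there are graphs with $\Omega_k(n^{1+1/k})$ edges in which each pair has boundedly many such paths. Appendix A gives the proof.

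## 5 Shared Tests Attain the Lower Bound

Any two disjoint $\ell_\infty$ balls are separated by a stump. Storing one stump for each pair lets us identify the ball containing an input, at a cost of about $n^2$ stumps. We show that slack allows many pairs to use the same stump.

**Definition 5.1 (Comparison Rule).** A *rule* consists of two maps $\alpha,\beta:[n]\to[n]\cup\{\bot\}$, a set $\mathcal T\subseteq[n]^2$, and a function $g_{ab}$ for each $(a,b)\in\mathcal T$. Either all these functions are stumps, or all are the constant $-1$. We put $g_{ab}=0$ for every other pair, including pairs containing $\bot$. The *size* of the rule is $|\mathcal T|$. Its vote for $j$ against $i$ is
$$h_{ij}(x)=g_{\alpha(i)\beta(j)}(x)-g_{\alpha(j)\beta(i)}(x)\in\{-1,0,1\}.$$

Our classifier sums the votes of $O_k(\log n)$ rules, each of size $O_k(n^{1+1/k})$. It returns the label of the index that beats all others.

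**Theorem 5.1 (Capacity Upper Bound).** *For every integer $k\ge1$, every $\rho\le1/k$, and all $n,d$,*
$$V_\infty(n,d,\rho)\le 2^{O(k^2)}\,n^{1+1/k}\log n\,\log(nd).$$

By boosting, it suffices to find a small rule with a positive average vote under any given distribution on pairs. We regard this distribution as a weighted graph and run a random walk of at most $k$ steps. Some coordinate differs by more than $2k\rho$ between the ends of the walk, so some step crosses one of $k$ prescribed thresholds with room for both balls. The corresponding stump depends only on the ends of the walk and the position of the step. Restricting the ends to sparse sets of landmarks makes the table small. Appendix B gives the proof.

Theorems 4.1 and 5.1 together give our main result.

**Corollary 5.1 (The Staircase).** *Fix $\rho\in(0,1]$ and let $k=\lfloor1/\rho\rfloor$. For all $d\ge n^2$,*
$$\Omega_\rho\big(n^{1+1/k}\big)\le V_\infty(n,d,\rho)\le O_\rho\big(n^{1+1/k}\log n\log d\big).$$
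*If $k\in\{1,2,3,5\}$, this holds for all $d\ge n$, and $V_\infty=\Omega_\rho(n\min\{n,d\}^{1/k})$ for all $n,d$. If $\rho>1/2$, then $V_\infty=\widetilde\Theta(n\min\{n,d\})$ for all $n,d$.*

| Radius $\rho$ | $(\frac12,1]$ | $(\frac13,\frac12]$ | $(\frac14,\frac13]$ | $(\frac15,\frac14]$ |
|---|---|---|---|---|
| Capacity, up to logarithms | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{5/4}$ |

The same law holds for the size of a network. A *threshold network* is an acyclic network of linear threshold gates with real weights. We allow any depth, and the wiring may depend on the dataset.

**Corollary 5.2 (Size of Robust Threshold Networks).** *Fix $\rho\in(0,1]$, let $k=\lfloor1/\rho\rfloor$, and let $d\ge n^2$. Every dataset is robustly interpolated by a threshold network with $O_\rho(n^{1+1/k}\log^{O(1)}n)$ wires. Some dataset requires $\Omega_\rho(n^{1+1/k}/\log n)$ wires.*

Both corollaries are proved in Appendix C.

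## 6 Capacity Requirement in the Euclidean Norm

We now return to the setting of [14]. Unions of $n$ halfspaces have VC-dimension $\Theta(nd\log n)$ for $d\ge4$ [10], so one might expect that a logarithm is missing from the bound $\Omega(nd)$. For disjoint balls of equal radius this is not so.

**Theorem 6.1.** *Unions of at most $n$ pairwise disjoint closed Euclidean unit balls in $\mathbb R^d$ have VC-dimension $O(nd)$. Consequently $V_2(n,d,1)=\Theta(nd)$.*

The lower bound here is Theorem 6.1 of [14]. The upper bound is proved in Appendix D. Comparing with Corollary 5.1 at $\rho=1$, the two norms need the same capacity up to logarithms when $d\le n$. Beyond that point the Euclidean requirement keeps growing linearly in $d$, while the $\ell_\infty$ requirement grows at most logarithmically.

## 7 Discussion on Limitations and Future Directions

We have determined the capacity of $\ell_\infty$-robust interpolation in high dimension, up to logarithms, at every fixed radius. Several questions remain.

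*Lower dimensions.* For $k=4$ and $k\ge6$, our matching lower bound needs $d\ge\binom n2$. The Erdős girth conjecture would extend it to $d\ge n$ through Theorem 4.1(ii). For $\rho\le1/2$ and $d$ much smaller than $n$, our bounds do not match.

*Separation within a class.* Like [14], we require all points to be separated. Some later papers separate only points with different labels. Our lower bounds carry over to that model, but the upper bound does not. Indeed, the proof of Theorem 4.1(i), applied with $k=2$ to a complete bipartite graph and with coordinates only for oppositely labeled pairs, then gives $\Omega_\rho(n^2)$ for every $\rho>1/3$. We have not determined the full staircase in that model.

*Training.* Our upper bound concerns representation. We do not know whether adversarial training can find classifiers of this capacity.

## A Proof of the Lower Bounds in Section 4

We use the standard Rademacher bound for VC classes [22, Section 8.3]. If a class $\mathcal F$ of $\{\pm1\}$-valued functions has VC-dimension $V$, then for any points $p_1,\dots,p_N$, not necessarily distinct, and independent uniform signs $\varepsilon_i$,
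$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^N\varepsilon_if(p_i)\le C\sqrt{VN},\tag{1}$$
where $C$ is an absolute constant.

Let $G$ be a bipartite graph on $[n]$ with edge set $E$, and label its two sides $+1$ and $-1$. An edge $e$ has a positive end $e^+$ and a negative end $e^-$. For $u\in[0,1]^E$, let $u[e\leftarrow t]$ be $u$ with its $e$-th entry replaced by $t$.

**Lemma A.1 (Moving Datasets).** *Let $\Lambda\ge\eta>0$. Suppose that points $x_v^u\in\mathbb R^d$, for $v\in[n]$ and $u\in[0,1]^E$, satisfy:*

*(a) $\|x_v^u-x_w^u\|_\infty>2$ for all $u$ and $v\ne w$;*

*(b) $\|x_v^u-x_v^{u'}\|_\infty\le\Lambda\|u-u'\|_\infty$ for all $v,u,u'$;*

*(c) $\big\|x_{e^+}^{u[e\leftarrow1]}-x_{e^-}^{u[e\leftarrow0]}\big\|_\infty\le2(\rho-\eta)$ for all $e,u$.*

*Then $V_\infty(n,d,\rho)\ge\dfrac{\eta^2|E|}{4C^2\Lambda^2}$.*

*Proof.* Let $\mathcal F$ be an $(n,\rho)$-robust interpolation class and put $M=\lceil\Lambda/\eta\rceil$. By (a), for each $u\in\{0,\frac1M,\dots,1\}^E$ we can fix $f_u\in\mathcal F$ that robustly interpolates the labeled points $x_v^u$.

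Draw $z$ uniformly from $\{0,\frac1M,\dots,\frac{M-1}M\}^E$. Independently draw $b$ uniformly from $\{0,1\}^E$, and put $u=z+b/M$. Define
$$p_e(z)=\tfrac12\Big(x_{e^+}^{z[e\leftarrow1]}+x_{e^-}^{z[e\leftarrow0]}\Big).$$
This point does not depend on $z_e$. By (b) and (c), it is within $\rho-\eta+\Lambda/M\le\rho$ of both $x_{e^+}^{u[e\leftarrow1]}$ and $x_{e^-}^{u[e\leftarrow0]}$.

Condition on all entries of $z$ and $b$ except the $e$-th, and write $F(t)=f_{u[e\leftarrow t]}(p_e(z))$. Then $F(1)=1$ and $F(0)=-1$. Averaging over $z_e$ and $b_e$ gives
$$\mathbb E\big[(2b_e-1)f_u(p_e(z))\big]=\frac1{2M}\sum_{j=0}^{M-1}\Big(F\big(\tfrac{j+1}M\big)-F\big(\tfrac jM\big)\Big)=\frac1M.$$
Summing over $e$, we find a value of $z$ for which
$$\mathbb E_b\sup_{f\in\mathcal F}\sum_{e\in E}(2b_e-1)f(p_e(z))\ge\frac{|E|}M.$$
By (1), the VC-dimension of $\mathcal F$ is at least $|E|/(CM)^2$. Finally, $M\le2\Lambda/\eta$. ∎

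Conlon [9] proved that for each $k\ge2$ there is $L_0$ such that, for every $n$, some $n$-vertex graph has $\Omega_k(n^{1+1/k})$ edges and at most $L_0$ paths of length $k$ between any two vertices. We need to control shorter paths as well.

**Lemma A.2.** *For each $k\ge1$ there is $L$ such that, for every $n\ge2$, some bipartite graph on $[n]$ has $\Omega_k(n^{1+1/k})$ edges and at most $L$ paths of length at most $k$ between any two vertices.*

*Proof.* For $k=1$, take a balanced complete bipartite graph. For bounded $n$, take a single edge. Otherwise, take a bipartite subgraph of Conlon's graph containing at least half its edges. As long as some vertex has positive degree less than $k(L_0+2)$, delete the edges at that vertex. This removes $O_k(n)$ edges in total.

Suppose that $a$ and $b$ are now joined by $L_0+1$ paths of the same length $t<k$. These paths cover at most $k(L_0+1)$ vertices. By the degree condition, we can greedily grow a path of length $k-t$ from $b$ that meets them only at $b$. Appending it produces $L_0+1$ paths of length $k$ with the same ends, a contradiction. Hence $L=kL_0$ works. ∎

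For the rest of this appendix, put
$$\kappa=\rho+\tfrac1{k+1},\qquad\eta=\tfrac12\big(\rho-\tfrac1{k+1}\big).$$
Then $(k+1)\kappa>2$ and $\kappa=2(\rho-\eta)\le2$.

**Proof of Theorem 4.1(i).** Take $G$ from Lemma A.2. We use one coordinate for each pair $a<b$. Let $Z_{ab}$ be the set of edges on paths of length at most $k$ from $a$ to $b$, so that $|Z_{ab}|\le kL$. Define
$$\phi_{ab}(v)=\min\{k+1,\ \operatorname{dist}_{G-Z_{ab}}(a,v)\}.$$
Then $\phi_{ab}(a)=0$ and $\phi_{ab}(b)=k+1$. Also, $\phi_{ab}$ changes by at most $1$ along each edge outside $Z_{ab}$. Set
$$x_v^u(ab)=\kappa\Big(\phi_{ab}(v)+\sum_{e\in Z_{ab}}u_e\big(\phi_{ab}(e^-)-\phi_{ab}(e^+)\big)\Big).$$

The sum does not depend on $v$. Coordinate $ab$ therefore separates $x_a^u$ and $x_b^u$ by $(k+1)\kappa>2$, which proves (a). Condition (b) holds with $\Lambda=2k(k+1)L$.

For (c), consider coordinate $ab$ of $x_{e^+}^{u[e\leftarrow1]}-x_{e^-}^{u[e\leftarrow0]}$. If $e\in Z_{ab}$, it is zero. Otherwise it equals $\kappa(\phi_{ab}(e^+)-\phi_{ab}(e^-))$, which has absolute value at most $\kappa$. Lemma A.1 completes the proof. ∎

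**Proof of Theorem 4.1(ii).** Let the given graph have $n_0$ vertices. Take a bipartite subgraph $G_0$ on the same vertices with at least half the edges. Let $G$ consist of $\lfloor n/n_0\rfloor$ disjoint copies of $G_0$. It has at most $n$ vertices and at least $n\Delta/8$ edges. By monotonicity, it suffices to apply Lemma A.1 to $G$ in dimension $n_0+1$.

Let $\lambda(t)=\min\{k+1,\ 1+2k(1-t)\}$. Replace each edge $e$ by two arcs:
$$e^-\to e^+\ \text{ of length }\lambda(u_e),\qquad e^+\to e^-\ \text{ of length }\lambda(1-u_e).$$
All lengths are at least $1$, and at least one arc of each edge has length $k+1$. Let $\delta_u(a,v)$ be the minimum of $k+1$ and the directed distance from $a$ to $v$. For $v$ in the $r$-th copy, the first $n_0$ coordinates of $x_v^u$ are $\kappa\delta_u(a,v)$, with $a$ ranging over that copy. The last coordinate is $3r$.

*Condition (a).* The last coordinate separates different copies. Let $a\ne b$ lie in one copy, and suppose that $\delta_u(a,b)$ and $\delta_u(b,a)$ are both less than $k+1$. Then there is a closed directed walk with at most $2k$ arcs, each of length less than $k+1$. It contains a directed cycle. No edge has two such arcs, so this gives a cycle in $G$ of length between $3$ and $2k$, a contradiction. We may thus assume $\delta_u(a,b)=k+1$. Since $\delta_u(a,a)=0$, coordinate $a$ separates the two points by $(k+1)\kappa>2$.

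*Condition (b).* Only paths with at most $k$ arcs affect $\delta_u$, and $\lambda$ is $2k$-Lipschitz. We may take $\Lambda=4k^2$.

*Condition (c).* Fix $e$, $u$, and a vertex $a$ in the copy containing $e$. Let $\delta^+$ and $\delta^-$ be the truncated directed distances from $a$ to $e^+$ and $e^-$ after deleting both arcs of $e$. A simple directed path ending at $e^+$ can use $e$ only as its last arc, and likewise for $e^-$. Hence
$$\delta_{u[e\leftarrow1]}(a,e^+)=\min\{\delta^+,\delta^-+1\},\qquad\delta_{u[e\leftarrow0]}(a,e^-)=\min\{\delta^-,\delta^++1\}.$$
Both numbers lie between $\min\{\delta^+,\delta^-\}$ and $\min\{\delta^+,\delta^-\}+1$. The last coordinates agree, so (c) holds. Lemma A.1 completes the proof. ∎

## B Proof of Theorem 5.1: The Upper Bound

Fix a dataset and set
$$\theta=\frac{4^{-k}}8,\qquad\gamma=\frac{\theta^k}{16},\qquad D=\frac{n^{1/k}}\gamma,\qquad S=\frac{nD}\gamma=\gamma^{-2}n^{1+1/k}.$$
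For each ordered pair $a\ne b$, choose a coordinate $c$ and a sign so that the function $\xi_{ab}(x)=\pm(x(c)-x_a(c))$ satisfies
$$\xi_{ab}(x_a)=0,\qquad\xi_{ab}(x_b)>2\ge2k\rho.\tag{2}$$
The *score* of a rule on the ordered pair $(i,j)$ is
$$\operatorname{sc}(i,j)=\min_{x\in B_j}h_{ij}(x).$$

We first show how many indices can sample from a small common set.

**Lemma B.1 (Common Landmarks).** *Let $p\in(0,1]$. For each $i\in[n]$, let $\varphi(\cdot\mid i):[n]\to[0,p]$ have total mass at most $1$. There are a random set $\mathcal A\subseteq[n]$ and a random map $\alpha:[n]\to\mathcal A\cup\{\bot\}$ such that, for all $a,i$,*
$$\Pr[a\in\mathcal A]=p,\qquad\Pr[\alpha(i)=a]=\varphi(a\mid i)/4.$$

*Proof.* Put each $a$ in $\mathcal A$ independently with probability $p$. Let $i$ mark each $a\in\mathcal A$ independently with probability $\varphi(a\mid i)/(2p)$. For fixed $i$, the marks are unconditionally independent, with probabilities $\varphi(a\mid i)/2$. Thus $a$ is the only element marked by $i$ with probability at least $\varphi(a\mid i)/4$. On that event, set $\alpha(i)=a$ with the conditional probability that gives equality. In all other cases set $\alpha(i)=\bot$. ∎

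The next lemma is the main step.

**Lemma B.2 (Existence of a Weak Rule).** *For every distribution $\mu$ on ordered pairs of distinct indices, some rule of size at most $S$ satisfies $\mathbb E_{(i,j)\sim\mu}\operatorname{sc}(i,j)\ge\gamma$.*

*Proof.* We proceed in five steps.

*Step 1: A signed random walk.* Let $\pi$ be the average of the two marginals of $\mu$, and start at $X_0\sim\pi$. From $i$, move to $j$ with sign $+$ with probability $\mu(i,j)/(2\pi(i))$, and with sign $-$ with probability $\mu(j,i)/(2\pi(i))$. Call the positions $X_t$ and the signs $\sigma_t$. The positions form a stationary reversible Markov chain, whose transition matrix we denote by $P$. For every $t\ge1$,
$$\Pr[X_{t-1}=i,X_t=j,\sigma_t=+]=\Pr[X_{t-1}=j,X_t=i,\sigma_t=-]=\tfrac12\mu(i,j).\tag{3}$$
All kernels below are taken to be zero at indices with $\pi(i)=0$.

*Step 2: The length of the walk.* Put
$$q_t=\Pr\big[P^t(X_0,X_t)>D^{-t}\big].$$
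Then $q_0=0$ and $q_k\ge1-nD^{-k}\ge1/2$. Let $\ell$ be the least $t\in[k]$ with $q_t\ge\theta^{k-t}/2$, and put $q=\theta^{k-\ell}/2$. Then
$$q_\ell\ge q,\qquad q_t\le\theta q\quad(0\le t<\ell).\tag{4}$$
Define
$$\mathcal L=\{(a,b):a\ne b,\ P^\ell(a,b)>D^{-\ell}\}.$$
Each row of $P^\ell$ has mass at most $1$, so $|\mathcal L|\le nD^\ell$.

If $\ell=1$, the event $X_\ell=X_0$ is impossible. If $\ell\ge2$, conditioning on $(X_0,X_1)$ gives
$$\Pr\big[X_\ell=X_0,\ P^{\ell-1}(X_1,X_\ell)\le D^{-(\ell-1)}\big]\le D^{-(\ell-1)}.$$
Thus in either case $\Pr[X_\ell=X_0]\le\theta q+1/D\le q/2$. It follows that
$$\Pr[(X_0,X_\ell)\in\mathcal L]\ge q/2.\tag{5}$$

*Step 3: A useful position.* For $0\le s\le\ell$, let $\mathcal E_s$ be the event that $(X_0,X_\ell)\in\mathcal L$ and $\sigma_1=\dots=\sigma_s=+$. Put
$$A_s=\Pr[\mathcal E_s],\qquad J_s=\Pr\big[\mathcal E_s\text{ and }\xi_{X_0X_\ell}(x_{X_s})>2s\rho\big].$$
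By (2), $J_0=0$ and $J_\ell=A_\ell$. Let $\epsilon$ be the largest of the numbers
$$J_s-J_{s-1},\qquad A_{s-1}-2A_s\qquad(s\in[\ell]).$$
Telescoping the first family gives $A_\ell\le\ell\epsilon$, so $\epsilon\ge0$. Telescoping the second gives
$$A_0=2^\ell A_\ell+\sum_{s=1}^\ell2^{s-1}(A_{s-1}-2A_s)\le2^\ell(\ell+1)\epsilon\le4^k\epsilon.$$
By (5), $\epsilon\ge4^{-k}q/2=4\theta q$. Fix $s$ attaining the maximum. For $(a,b)\in\mathcal L$, define $g_{ab}$ as follows.

- *Case 1:* $\epsilon=J_s-J_{s-1}$. Set $g_{ab}(x)=\mathbb 1[\xi_{ab}(x)>(2s-1)\rho]$, which is a stump.
- *Case 2:* otherwise $\epsilon=A_{s-1}-2A_s$. Set $g_{ab}=-1$.

Set $g_{ab}=0$ outside $\mathcal L$. Write $g_{ab}^-(j)$ and $g_{ab}^+(j)$ for the minimum and maximum of $g_{ab}$ on $B_j$.

*Step 4: A fractional rule.* Define
$$\varphi(a\mid i)=\Pr[X_0=a,\ \sigma_1=\dots=\sigma_{s-1}=+\mid X_{s-1}=i],\qquad\psi(b\mid j)=P^{\ell-s}(j,b).$$
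Reversibility gives $\varphi(a\mid i)\le P^{s-1}(i,a)$. Consider
$$\Gamma(\varphi,\psi)=\sum_{i,j}\mu(i,j)\sum_{a,b}\Big[\varphi(a\mid i)\psi(b\mid j)\,g_{ab}^-(j)-\varphi(a\mid j)\psi(b\mid i)\,g_{ab}^+(j)\Big].$$
By (3) and the Markov property,
$$\tfrac12\Gamma(\varphi,\psi)=\mathbb E\big[\mathbb 1_{\mathcal E_s}\,g^-_{X_0X_\ell}(X_s)\big]-\mathbb E\big[\mathbb 1_{\mathcal E_{s-1}\setminus\mathcal E_s}\,g^+_{X_0X_\ell}(X_{s-1})\big].$$

In Case 1, $\xi_{ab}$ differs from $\xi_{ab}(x_j)$ by at most $\rho$ on $B_j$. Hence $\xi_{ab}(x_j)>2s\rho$ implies $g_{ab}^-(j)=1$, and $g_{ab}^+(j)=1$ implies $\xi_{ab}(x_j)>2(s-1)\rho$. The right side is therefore at least $J_s-J_{s-1}$.

In Case 2, the right side equals $-A_s+(A_{s-1}-A_s)$. In both cases,
$$\Gamma(\varphi,\psi)\ge2\epsilon\ge8\theta q.$$

*Step 5: Rounding.* Obtain $\varphi'$ from $\varphi$ by setting to zero the entries with $P^{s-1}(i,a)>D^{-(s-1)}$. Obtain $\psi'$ from $\psi$ by setting to zero the entries greater than $D^{-(\ell-s)}$. Averaged over $\pi$, the removed masses are at most $q_{s-1}$ and $q_{\ell-s}$, respectively. We have $|g_{ab}^\pm|\le1$, and the two marginals of $\mu$ sum to $2\pi$. By (4),
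$$\Gamma(\varphi',\psi')\ge8\theta q-2(q_{s-1}+q_{\ell-s})\ge4\theta q\ge2\theta^k=32\gamma.$$

Apply Lemma B.1 to $\varphi'$ with $p=D^{-(s-1)}$, obtaining $(\mathcal A,\alpha)$. Independently, apply it to $\psi'$ with $p=D^{-(\ell-s)}$, obtaining $(\mathcal B,\beta)$. Keep the functions $g_{ab}$ for pairs in
$$\mathcal T=\mathcal L\cap(\mathcal A\times\mathcal B).$$
This includes every pair of $\mathcal L$ that the maps can consult. The resulting rule has
$$\mathbb E|\mathcal T|\le nD^\ell\cdot D^{-(s-1)}D^{-(\ell-s)}=nD.$$
Its scores satisfy
$$\operatorname{sc}(i,j)\ge g^-_{\alpha(i)\beta(j)}(j)-g^+_{\alpha(j)\beta(i)}(j).$$
Since $\alpha$ and $\beta$ are independent, its expected $\mu$-average score is at least $\Gamma(\varphi',\psi')/16\ge2\gamma$.

By Markov's inequality, $|\mathcal T|>S$ has probability at most $\gamma$. Scores are at most $1$, so the outcomes with $|\mathcal T|\le S$ contribute at least $\gamma$ to this expectation. One of them has average score at least $\gamma$. ∎

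**Proof of Theorem 5.1.** Rules of size at most $S$ produce only finitely many score vectors. By Lemma B.2 and the minimax theorem, there is a distribution on these rules with $\mathbb E\operatorname{sc}(i,j)\ge\gamma$ for every ordered pair $i\ne j$.

Draw $R=\lceil4\gamma^{-2}\ln n\rceil$ rules independently. By Hoeffding's inequality, the sum of their scores on a given pair is nonpositive with probability at most $e^{-R\gamma^2/2}\le n^{-2}$. Some draw therefore has a positive sum on all pairs. Let $H_{ij}$ be the sum of its votes. Then $H_{ij}=-H_{ji}$, and
$$H_{ij}(x)>0\qquad\text{for all }x\in B_j\text{ and }i\ne j.\tag{6}$$

Define $f(x)=y_j$ if $H_{ij}(x)>0$ for all $i\ne j$. Antisymmetry allows at most one such $j$. If there is none, put $f(x)=1$. By (6), $f$ robustly interpolates the dataset.

Let $\mathcal F$ consist of all functions obtained in this way from any $n$ labels and any $R$ rules of size at most $S$. This class does not depend on the dataset, and it is an $(n,\rho)$-robust interpolation class.

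Suppose that it shatters $N\ge1$ points. Stumps have at most $2d(N+1)$ restrictions to these points. A rule is specified on them by its two maps and at most $S$ table entries. Since $S\ge n$,
$$2^N\le2^n\Big[(n+1)^{2n}\big(1+n^2(2d(N+1)+1)\big)^{S}\Big]^R\le(ndN)^{O(RS)}.$$
Thus $N=O(RS\log(ndRS))$. The theorem follows from $\gamma^{-1}=2^{O(k^2)}$. ∎

## C Proof of the Corollaries in Section 5

**Proof of Corollary 5.1.** We have $\frac1{k+1}<\rho\le\frac1k$, so Theorems 4.1(i) and 5.1 give the first statement.

For $k\in\{1,2,3,5\}$ and every prime power $q$, there is a $(q+1)$-regular graph of girth $2k+2$ on $2(1+q+\dots+q^k)$ vertices. These are the complete bipartite graphs, the incidence graphs of projective planes, and the graphs of Benson [6]. Take the largest power of two $q$ for which this graph has at most $\min\{n,d-1\}$ vertices. Theorem 4.1(ii) gives
$$V_\infty=\Omega_\rho\big(n\min\{n,d\}^{1/k}\big).$$
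If no such $q$ exists, then $\min\{n,d\}$ is bounded and $V_\infty\ge n$ suffices.

For the last statement, it remains to show $V_\infty=O(nd\log(nd))$. Unions of at most $n$ cubes of radius $\rho$ form a robust interpolation class. They have at most $(4N+2)^{nd}$ restrictions to $N$ points, which gives this bound. ∎

**Proof of Corollary 5.2.** For the lower bound, set all but $n^2$ input coordinates to zero. We use the counting argument of [5]. Networks with at most $W$ wires have $(W+n)^{O(W)}$ possible wirings. Once the earlier gates are fixed, a gate with $r$ inputs has $(N+1)^{O(r)}$ possible restrictions to $N$ points. The class of all these networks therefore has VC-dimension $O(W\log(Wn))$. Theorem 4.1(i) now gives the lower bound.

For the upper bound, take the $R$ rules from Appendix B and evaluate their at most $RS$ stumps, using one wire each. Run a knockout tournament on $[n]$ with $\lceil\log_2n\rceil$ rounds, in which $j$ beats $i$ when $H_{ij}(x)>0$. Ties are broken arbitrarily. By (6), if $x\in B_j$, then $j$ wins every match it plays. We output the winner's label.

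Each round requires $O(Rn)$ lookups in the stored maps and evaluated tables, followed by $O(n)$ sums of $R$ votes. A batch of $O(K)$ lookups among $O(K)$ records of $O(\log K)$ bits has a Boolean circuit of size $K\log^{O(1)}K$, built in three stages:

1. Sort records and queries together by key using a sorting network [4], placing records first on ties.
2. In one scan, copy each record's value to the subsequent queries with its key, giving unmatched queries the value zero.
3. Sort the queries back into their original order.

Take $K=\lceil RS\rceil$. Boolean gates are threshold gates, so the total number of wires is $O_k(n^{1+1/k}\log^{O(1)}n)$. ∎

## D Proof of Theorem 6.1

Suppose that a set $P$ of $N$ points is shattered by unions of at most $n$ disjoint closed Euclidean unit balls. Fix a maximal $\frac1{20}$-separated set $\mathcal N\subset\mathbb R^d$. For $z\in\mathcal N$, put
$$P_z=\{p\in P:\|p-z\|_2\le\tfrac{21}{20}\}.$$
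By comparing volumes, each $p$ belongs to at most $43^d$ of the sets $P_z$. Thus at most $43^dN$ of them are nonempty.

Given a union, discard its balls that miss $P$. Assign each remaining center to a point of $\mathcal N$ within distance $\frac1{20}$. Distinct centers receive distinct points. Call the resulting set $Z$. The ball assigned to $z$ meets $P$ only inside $P_z$.

No point $p$ is within distance $\frac{11}{10}$ of three centers $c_1,c_2,c_3$, since otherwise
$$12<\sum_{i<j}\|c_i-c_j\|_2^2\le3\sum_i\|c_i-p\|_2^2\le9\cdot\tfrac{121}{100}<12.$$
It follows that $\sum_{z\in Z}|P_z|\le2N$.

We use the inequality
$$\sum_{i\le r}\binom mi\le t^{-r}e^{tm}\qquad(0<t\le1).$$
With $t=(10\cdot43^d)^{-1}$, it shows that there are at most $(10\cdot43^d)^ne^{N/10}$ choices of $Z$. Euclidean balls have VC-dimension $d+1$. By Sauer's lemma and the same inequality with $t=1/10$, they cut out at most $10^{d+1}e^{|P_z|/10}$ subsets of $P_z$. Multiplying these bounds gives
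$$2^N\le(10\cdot43^d)^n\,10^{n(d+1)}\,e^{3N/10}.$$
Since $\ln2>3/10$, we obtain $N=O(nd)$.

Finally, for any dataset, the function that equals $+1$ exactly on the union of the positively labeled unit balls is a robust interpolant. Hence $V_2(n,d,1)=O(nd)$, matching the lower bound of [14]. ∎
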